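\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\Perp}{\perp\!\!\!\perp}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}
\title{\textsc{Exactly Exchangeable Residuals in Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Permutation tests of independence are exact when the errors of a regression are observed, but not when the errors are replaced by least squares residuals. We construct randomized residuals for the linear model that are exactly exchangeable, for every sample size, every design and every exchangeable law of the errors. Any permutation or rank test can be applied to them unchanged. Suppose further that the data are independent and identically distributed with finite second moments, and that the predictor functions are fixed and have a nonsingular covariance matrix. Then the new residuals are asymptotically close, on average, to the true errors when the model holds, and to the residuals of a linear fit when it does not. The resulting Hilbert--Schmidt test of independence and goodness-of-fit is exact and consistent, and smooth score tests orthogonal to the nuisance parameters lose no local power. The errors need not have a density. We also show that exactly exchangeable residuals can converge to the errors of a fixed linear fit only if that fit minimizes the mutual information with the predictor. The construction is an existence proof and is not computationally efficient.
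\end{abstract}

\section{Introduction}
Let $X$ be a $d_0$-dimensional predictor, $Y$ a real response and $g:\R^{d_0}\to\R^d$ a known vector of predictor functions. Classical inference in linear regression rests on the hypothesis
\begin{equation}\label{eq:H0}
H_0:\quad Y=\mu+g(X)^\T\beta+\eta,\qquad X\Perp\eta,
\end{equation}
in which $\mu$, $\beta$ and the law of $\eta$ are unknown. If the errors $\eta_1,\ldots,\eta_n$ were observed, checking $H_0$ would need no distribution theory. They are exchangeable given the predictors, so any measure of dependence could be calibrated exactly by permuting them.

\citet{SenSen} test $H_0$ by computing the Hilbert--Schmidt independence criterion \citep{Gretton} between the predictors and the least squares residuals. They point out that these residuals are not exchangeable, and that the effect persists in the limit. They therefore replace permutation by a bootstrap, which they justify asymptotically for smooth kernels. Other statistics have needed their own arguments; see \citet{XuHe} for distance covariance, and \citet{BS} for mutual information when the error density is known up to scale. This raises a more basic question. Is the loss of exchangeability an unavoidable cost of not knowing $\beta$, or is there a better definition of residual?

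For Gaussian errors, \citet{Theil} gives a shorter vector of independent residuals, and the randomization device of \citet{Durbin} removes the effect of estimation. For a general parametric model, approximate co-sufficient sampling calibrates arbitrary statistics up to an error in total variation \citep{BJ,Bhaduri}. When the error law is unknown, permuting ordinary residuals is valid asymptotically for particular statistics \citep{Toulis}.

The finite sample results that we know for an unknown error law are of two kinds. The first obtains invariance under a proper subgroup of the permutations, chosen so that the nuisance parameter can be eliminated; see \citet{LB}, \citet{DT}, \citet{Pouliot} and, for related group methods, \citet{LZZ}. The second projects out both the design and a permuted copy of it, separately for each permutation, and combines the comparisons into a conservative $p$-value \citep{WWW,Guan}. \citet{HMZ} show that the second approach accommodates very general statistics, with size at most $2\alpha$ at nominal level $\alpha$. Neither kind produces a residual vector that has the full symmetry of the errors.

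We prove that such a vector exists. Our residuals $\tilde e_1,\ldots,\tilde e_n$ are exchangeable under all $n!$ permutations whenever the errors are, with no approximation and no other assumption. Pure noise would also have this property, so the substance of the result is that $\tilde e$ still behaves like a residual vector. For independent and identically distributed data with finite second moments, a fixed $d$ and a nonsingular design, it approximates the errors under $H_0$ and the residuals of a linear fit under every fixed alternative. It also retains the information about local alternatives that is carried by smooth scores orthogonal to the nuisance parameters.

The construction starts from the double projection of \citet{WWW} and \citet{Guan}. We use it to obtain an unbiased estimate of the entire null law of a provisional residual vector, and then subtract the non-exchangeable part of this estimate. The difficulty is to keep the resulting measure nonnegative. This requires a pointwise bound on an $n$-dimensional density, with asymptotically sharp constant, that holds for every possible data set.

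Section~\ref{sec:perm} recalls permutation tests of independence. The results are stated in Section~\ref{sec:main} and the residuals are defined in Section~\ref{sec:method}. Section~\ref{sec:A}, Appendix A, contains three lemmas on noisy random permutations of a fixed vector. Section~\ref{sec:B}, Appendix B, contains the remaining proofs.

\section{Testing independence by permutation}\label{sec:perm}
A permutation $\sigma$ acts on $\R^n$ by $(\sigma y)_i=y_{\sigma^{-1}(i)}$. We write $\E_\sigma$ and $\pr_\sigma$ for averages over a uniformly distributed permutation. A finite measure on $\R^n$ is called exchangeable if it is invariant under all permutations. For any statistic $T$, which may depend on $X_1,\ldots,X_n$, define
\begin{equation}\label{eq:p}
p_T(w)=\pr_\sigma\{T(\sigma w)\ge T(w)\}.
\end{equation}
If $w$ is exchangeable given the predictors, then $\pr\{p_T(w)\le\alpha\}\le\alpha$.

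Let $k$ and $l$ be bounded continuous characteristic kernels on $\R^{d_0}$ and $\R$, for example Gaussian kernels. The Hilbert--Schmidt independence criterion of a pair $(X,W)$ is
\[
\E\{k(X,X')l(W,W')\}+\E\{k(X,X')\}\E\{l(W,W')\}-2\E\{k(X,X')l(W,W'')\},
\]
where primes denote independent copies of the pair. It is a nonnegative, weakly continuous function of the joint law, and vanishes only under independence \citep{Sejdinovic}. Let $T_n(w)$ be its value at the empirical law of the pairs $(X_i,w_i)$, after $w$ has been standardized to have sample mean zero and sample variance one. If $K$ and $K'$ are the two doubly centred Gram matrices, then
\begin{equation}\label{eq:permmean}
\E_\sigma T_n(\sigma w)=\frac{\mathrm{tr}(K)\,\mathrm{tr}(K')}{n^2(n-1)}=O(n^{-1})
\end{equation}
uniformly in $w$.

\section{Main results}\label{sec:main}
\subsection{Exactness and accuracy}
The following condition is used only for the asymptotic statements.
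\begin{condition}\label{c:1}
The pairs $(X_i,Y_i)$ are independent with a common law $P$, and $P$ and $g$ do not depend on $n$. Moreover $\E(Y^2)<\infty$, $\E\{|g(X)|^2\}<\infty$, and $\mathrm{var}\{g(X)\}$ is nonsingular.
\end{condition}
Under this condition and $H_0$ we choose $\mu$ so that $\E(\eta)=0$.

\begin{theorem}\label{thm:main}
For $n\ge2$, the randomized residual vector $\tilde e$ of Section~\ref{sec:method} has the following properties.

(a) Fix any $X_1,\ldots,X_n$, $\mu$ and $\beta$. If $Y_i=\mu+g(X_i)^\T\beta+\eta_i$ and $(\eta_1,\ldots,\eta_n)$ is exchangeable, then $\tilde e$ is exchangeable and has a Lebesgue density. In particular its rank vector is exactly uniform on the $n!$ permutations.

(b) If Condition~\ref{c:1} and $H_0$ hold, then in probability
\[
n^{-1}\sum_{i=1}^n\min(1,|\tilde e_i-\eta_i|)\to0 .
\]

(c) If Condition~\ref{c:1} holds and $H_0$ is false, then there are random coefficients $\tilde\mu,\tilde\beta$ and a random permutation $\tau$ moving $o_p(n)$ indices such that in probability
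\[
n^{-1}\sum_{i=1}^n\{\tilde e_{\tau(i)}-Y_i+\tilde\mu+g(X_i)^\T\tilde\beta\}^2\to0 .
\]
\end{theorem}

\subsection{Power}
Part (b) alone would allow all evidence of order $n^{-1/2}$ to be lost. The next result shows that this does not happen. Call a bounded measurable function $s(x,t)$ a smooth score if it vanishes for $t$ outside a bounded interval, has two bounded continuous derivatives in $t$, and satisfies $\E\{s(X,t)\}=0$ for every $t$. Write $s'=\partial s/\partial t$.

\begin{theorem}\label{thm:local}
Suppose that Condition~\ref{c:1} and $H_0$ hold. For every smooth score with $\E\{g(X)s'(X,\eta)\}=0$, in probability
\[
n^{-1/2}\sum_{i=1}^n\{s(X_i,\tilde e_i)-s(X_i,\eta_i)\}\to0 .
\]
\end{theorem}
When $\eta$ has finite Fisher information, integration by parts shows that the condition on $s$ is orthogonality to the score for $\beta$. The residuals themselves do not depend on $s$.

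\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$ and consider the test that rejects $H_0$ when $p_T(\tilde e)\le\alpha$.

(a) For every statistic $T$ and every $n\ge2$, its size is at most $\alpha$.

(b) For $T=T_n$, its power tends to one under every alternative satisfying Condition~\ref{c:1}.

(c) Let $P$ and $s$ be as in Theorem~\ref{thm:local}, with $\E\{s(X,\eta)\mid X\}=0$ and $\|s\|^2=\E\{s(X,\eta)^2\}>0$. Let $P_n$ have density $1+n^{-1/2}s\{x,y-\mu-g(x)^\T\beta\}$ with respect to $P$. For $T(w)=\sum_is(X_i,w_i)$, the power under $P_n$ tends to $\Phi\{\Phi^{-1}(\alpha)+\|s\|\}$. This is the limiting power of the Neyman--Pearson test of $P$ against $P_n$.
\end{corollary}

\subsection{Least squares cannot be retained}
The vector $\tilde\beta$ in Theorem~\ref{thm:main}(c) comes from a minimum entropy fit, in the spirit of regression by dependence minimization \citep{Mooij}. Some such choice is forced. Let $I(b)\in[0,\infty]$ denote the mutual information between $X$ and $Y-g(X)^\T b$ under $P$.

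\begin{theorem}\label{thm:nec}
Let $\hat e$ be any randomized function of the sample that is exchangeable given the predictors under every law in $H_0$. Suppose that, for independent observations from $P$ and some fixed $\mu,\beta$,
\[
n^{-1}\sum_{i=1}^n\min\{1,|\hat e_i-Y_i+\mu+g(X_i)^\T\beta|\}\to0
\]
in probability. Then $I(\beta)=\inf_bI(b)$.
\end{theorem}

\begin{remark}
Let $g(x)=x$ and $Y=XZ$, where $X$ and $Z$ are independent fair Bernoulli variables. The least squares slope is $1/2$, and $I(1/2)=\log2>I(0)$. Hence no exactly exchangeable residuals approximate the least squares residuals under all alternatives.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} settles what is possible and does not supply a practical algorithm. The construction involves sums over all permutations and suprema over $\R^n$. We give no rate in (b) or (c), and do not study accuracy when $d$ grows with $n$.
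\end{remark}

\section{Method}\label{sec:method}
\subsection{From domination to exact exchangeability}
Fix the design. Put $g_i=g(X_i)$, let $\bar g$ be their mean, and let $v(b)\in\R^n$ have coordinates $(g_i-\bar g)^\T b$. Let $V=\{v(b):b\in\R^d\}$ and let $\Pi$ be the orthogonal projection onto $V$. We write $|\cdot|$ for the Euclidean norm and also for the mass of a measure. For a permutation $\sigma$, let $e_\sigma(y)$ be the projection of $y$ onto the orthogonal complement of $\R1+V+\sigma V$.

A \emph{proposal} is a randomized procedure that sees the design, $\sigma$ and $e=e_\sigma(y)$, and either returns a vector or abstains. Let $M_\sigma(y)$ be the law of the returned vector. It is a measure of mass $m_\sigma(y)\le1$, and we require it to have a Lebesgue density. Define
\[
A(y)=\E_\sigma\{m_{\sigma^{-1}}(\sigma^{-1}y)\,M_\sigma(y)\},\qquad
B(y)=\E_\sigma\{m_{\sigma^{-1}}(y)\,M_\sigma(\sigma y)\}.
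\]
If $B(y)$ has density $b_y$, let $B^*(y)$ have density $w\mapsto\max_\sigma b_y(\sigma w)$. This is the smallest exchangeable measure that dominates $B(y)$. Let $\gamma$ be the larger of one and the supremum of $|B^*(y)|$ over all $y$ and all designs, so that $\gamma\le n!$. Finally put
\begin{equation}\label{eq:K}
\mathcal K(y)=\frac{A(y)+B^*(y)-B(y)}{\gamma}+\Big\{1-\frac{|B^*(y)|}{\gamma}\Big\}N(0,I_n).
\end{equation}

\begin{lemma}\label{lem:exact}
For every proposal, $\mathcal K(y)$ is a probability measure that is unchanged when an element of $\R1+V$ is added to $y$. If $\eta$ is exchangeable, so is the measure $\E\{\mathcal K(\eta)\}$. A draw from $\mathcal K(y)$ can be coupled with a run of the proposal on $y$, with $\sigma$ uniform, so that they return the same vector with probability at least
\begin{equation}\label{eq:keep}
\gamma^{-1}\{\E_\sigma m_\sigma(y)+\E_\sigma m_\sigma(\sigma y)-1\}.
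\end{equation}
\end{lemma}
\begin{proof}
Replacing $\sigma$ by $\sigma^{-1}$ shows that $|A(y)|=|B(y)|$. As $B^*(y)\ge B(y)$, \eqref{eq:K} is a probability measure. Both $e_\sigma(y)$ and $e_\sigma(\sigma y)$ are unchanged when an element of $\R1+V$ is added to $y$, which gives the invariance.

Substituting $\sigma y$ for $y$ in the term of $A(y)$ indexed by $\sigma$ gives the corresponding term of $B(y)$. Since $\sigma\eta$ and $\eta$ have the same law, $\E\{A(\eta)\}=\E\{B(\eta)\}$. These two terms cancel in $\E\{\mathcal K(\eta)\}$, and the remaining terms are exchangeable.

For the coupling, run the proposal and keep its output with probability $m_{\sigma^{-1}}(\sigma^{-1}y)/\gamma$. This produces the component $A(y)/\gamma$. Otherwise draw from the rest of \eqref{eq:K}, normalized. The bound follows from $mm'\ge m+m'-1$ for $m,m'\in[0,1]$.
\end{proof}

Since $B(y)\le\E_\sigma M_\sigma(\sigma y)$, it remains to find a proposal that rarely abstains and for which $\E_\sigma M_\sigma(\sigma y)$ is dominated, for every $y$, by an exchangeable measure of mass $1+o(1)$.

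\subsection{The proposal}
Put $r=\log n$. For $h>0$ and $x\in\R^n$ define
\[
Q_h(x)=(2h)^{-n}\sup_{a\in\R^n}\pr_\sigma(|x-\sigma a|_\infty\le h),\qquad Q_h^*(x)=\sup_{v\in V}Q_h(x-v).
\]
Thus $Q_h(x)$ is the largest likelihood of $x$ as an exchangeable vector observed with uniform noise. It is unchanged by permuting $x$ or adding a constant to it. Define also
\[
\Delta(x)=\frac1n\sup_{z\in\R^{d_0},\,t\in\R}\Big|\sum_{i\le n/2}\big(1_{X_{2i-1}\le z}-1_{X_{2i}\le z}\big)\big(1_{x_{2i-1}\le t}-1_{x_{2i}\le t}\big)\Big|,
\]
where vector inequalities are coordinatewise.

The proposal has two stages. Stage I is meant for data that violate $H_0$. It consists of independent trials indexed by the integers $2\le\ell\le r$. Trial $\ell$ uses $h=1/\ell$ and has two steps.

\begin{step}
Let $x^0=e+U$, where the $U_i$ are independent and uniform on $[-h,h]$. Let $\hat v$ maximize $Q_h(x^0+v)$ over those $v\in V$ with $|v|^2\le nr/4$ that have integer coordinates in a fixed orthonormal basis of $V$. Put $x=x^0+\hat v$.
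\end{step}
\begin{step}
Let $\tau$ swap each pair $(2i-1,2i)$ independently with probability $1/\ell$. Accept the trial if $|x|^2\le nr$ and
\begin{equation}\label{eq:accI}
Q_h^*(x)\le Q_h(x)\exp\big[\tfrac n2\{\Delta(x)-\Delta(\tau x)\}_+^2-n^{0.9}\big].
\end{equation}
\end{step}
If some trial is accepted, return $\tau x$ from the accepted trial with the largest $\ell$. Otherwise go to Stage II.

Stage II is meant for data that satisfy $H_0$, and depends on an integer $j\ge2$. It works on the circle of length $\lambda=8j$, identified with $[-\lambda/2,\lambda/2)$. Let $\kappa_1$ be the mixture of the Fej\'er density of degree $j^3$ and the uniform density on the circle, with weights $1-1/j$ and $1/j$. Put $h=1/j$ and $\kappa_0=\kappa_1*\kappa_1$, and let $\kappa$ be the convolution of $\kappa_0$ with the uniform law on $[-h,h]$. These densities are strictly positive trigonometric polynomials, and $\kappa$ converges weakly to the point mass at zero as $j\to\infty$.

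Let $\mathcal F$ be the set of convolutions of $\kappa$ with probability measures. Write $f^n(w)=\prod_if(w_i)$ and define
\[
f_a=n^{-1}\sum_{i=1}^n\kappa(\cdot-a_i),\qquad L(w)=\sup_{f\in\mathcal F}f^n(w),\qquad S(w)=\sup_\phi|\Pi\phi(w)|.
\]
The last supremum is over $1$-Lipschitz functions on the circle, applied coordinatewise.

\begin{step}\label{st:3}
Let $x=e+U$, with new independent $U_i$ uniform on $[-h,h]$. Abstain unless $\|\Pi\sigma\Pi\|_{\rm op}\le rn^{-1/2}$, $|x|^2\le nr$ and
\begin{equation}\label{eq:far}
\sup_{v\in V,\ |v|\ge n^{1/2}}Q_h(x-v)\le\exp(-n^{0.9})\,Q_h(x).
\end{equation}
\end{step}
\begin{step}
Let $w^0=x+\xi+\sigma u'$ modulo $\lambda$, where the $\xi_i$ are independent with density $\kappa_0$ and $u'$ is uniform on the unit ball of $V$. Draw $v'$ from the ball of radius $4r$ in $V$, with density proportional to $f_e^n(w^0+v')$. Put $w=w^0+v'$ modulo $\lambda$.
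\end{step}
\begin{step}\label{st:5}
Return $w$ if $|v'|\le r$, $S(w)\le n^{1/4}$ and
\begin{equation}\label{eq:mid}
\sup_{v\in V,\ r\le|v|\le2n^{1/2}}L(w-v)\le\exp(-r^{3/2})\,L(w).
\end{equation}
Otherwise abstain.
\end{step}

The vector $v'$ is a posterior draw under a flat prior. The use of a posterior draw to restore the law of a pivotal quantity is familiar in parametric model checking; see \citet{Johnson}. The role of the circle is to make $\mathcal F$ a finite-dimensional family that is closed under translation.

\subsection{Definition of the residuals}
Let $M^{\rm I}_\sigma$ and $M^{\rm II}_\sigma$ be the laws of the vectors returned by the two stages when each is run on its own, with masses $m^{\rm I}_\sigma$ and $m^{\rm II}_\sigma$. Then
\[
M_\sigma\le M^{\rm I}_\sigma+M^{\rm II}_\sigma,\qquad m_\sigma\ge\max(m^{\rm I}_\sigma,m^{\rm II}_\sigma).
\]

\begin{proposition}\label{prop:dom}
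Fix $j$, $d$ and $d_0$. Uniformly over all designs and all $y\in\R^n$, the measure $\E_\sigma M^{\rm I}_\sigma(\sigma y)$ is dominated by an exchangeable measure of mass $o(1)$, and $\E_\sigma M^{\rm II}_\sigma(\sigma y)$ by one of mass $1+o(1)$. Hence $\gamma\to1$.
\end{proposition}

\begin{proposition}\label{prop:II}
Under Condition~\ref{c:1} there is $j_0$ such that, for every $j\ge j_0$ and almost every sequence of predictors, $\inf_{|y|^2\le jn}\E_\sigma m^{\rm II}_\sigma(\sigma y)\to1$.
\end{proposition}

\begin{proposition}\label{prop:I}
Suppose that Condition~\ref{c:1} holds and $H_0$ is false. Run Stage I on the observed responses with $\sigma$ uniform. For each fixed $\ell\ge2$, trial $\ell$ is accepted with probability tending to one.
\end{proposition}

Let $j_n$ be the largest integer $2\le j\le n$ for which
\begin{equation}\label{eq:jn}
\gamma\le1+1/j,\qquad\inf_{|y|^2\le jn}\E_\sigma m^{\rm II}_\sigma(\sigma y)\ge1-1/j,
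\end{equation}
and put $j_n=2$ if there is none. This is a universally measurable function of the design alone. We define $\tilde e$ to be a draw from $\mathcal K(\mathbf Y)$ with $j=j_n$, where $\mathbf Y=(Y_1,\ldots,Y_n)^\T$.

\section{Appendix A}\label{sec:A}
Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on $j$, $d$ and $d_0$, and on $P$ when Condition~\ref{c:1} is assumed.

\subsection{Permutation mixtures on the circle}
The members of $\mathcal F$ lie in a fixed finite-dimensional space, are uniformly bounded away from zero, and have uniformly bounded derivatives of each order. Thus $\log f^n$ is $Cn^{1/2}$-Lipschitz. Also, $\mathcal F$ has a subset of size $n^C$ that approximates every $\log f^n$ uniformly to within one, so $\int L\le n^C$. Taylor's theorem gives, for every twice continuously differentiable $\phi$ on the circle and every $t\in V$,
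\begin{equation}\label{eq:taylor}
\Big|\sum_i\{\phi(w_i+t_i)-\phi(w_i)\}\Big|\le\|\phi''\|_\infty\{|t|S(w)+|t|^2\}.
\end{equation}

For $a\in\R^n$ let
\[
p_a(w)=\E_\sigma\kappa^n(w-\sigma a),\qquad R_a(w)=p_a(w)/f_a^n(w).
\]
So $R_a$ compares sampling from $a$ without replacement to sampling with replacement, after noise has been added.

\begin{lemma}\label{lem:circle}
Fix $j$. (i) We have $R_a(w)\le C$ for all $n$, $a$ and $w$. (ii) We have $R_a(w-v)-R_a(w)\to0$ uniformly over all designs, all $a$, all $w$ with $S(w)\le n^{1/4}$ and all $v\in V$ with $|v|\le3r$.
\end{lemma}
\begin{proof}
We first bound a permanent, by the Gaussian argument that \citet{HNW} use for permutation mixtures. Let $\Lambda$ be an $n\times n$ matrix of rank at most $N$ with entries in $[1/b,b]$. We claim that
\begin{equation}\label{eq:per}
\per(\Lambda)/n!\le b^{4(N-1)}\prod_i\Big(n^{-1}\sum_k\Lambda_{ik}\Big).
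\end{equation}
By \citet{Sinkhorn}, a positive matrix can be written as $\Lambda_{ik}=n\alpha_i\alpha_k'D_{ik}$ with $\alpha_i,\alpha'_k>0$ and $D$ doubly stochastic. Its $i$th row mean is $\alpha_i\sum_kD_{ik}\alpha'_k\ge\alpha_i\prod_k(\alpha'_k)^{D_{ik}}$. The product of the row means is therefore at least $\prod_i\alpha_i\alpha'_i$, and it suffices to bound $n^n\per(D)/n!$.

Summing $D_{ik}D_{i'k'}\ge b^{-4}D_{ik'}D_{i'k}$ over $i'$ and $k'$ gives $nD_{ik}\ge b^{-4}$. Hence the singular values of $D$ satisfy $s_1=1$ and $s_m\le1-b^{-4}$ for $m\ge2$. Write $D=\sum_{m\le N}s_m\mathsf u_m\mathsf v_m^\T$ and let $Z_m$ be independent standard complex Gaussian variables. Wick's formula and the arithmetic-geometric mean inequality give
\begin{align*}
\per(D)&=\E\Big\{\prod_i\Big(\sum_ms_m^{1/2}\mathsf u_{mi}Z_m\Big)\prod_k\Big(\sum_ms_m^{1/2}\mathsf v_{mk}\bar Z_m\Big)\Big\}\\
&\le n^{-n}\E\Big(\sum_ms_m|Z_m|^2\Big)^n=\frac{n!}{n^n}\sum_{k_1+\cdots+k_N=n}\prod_ms_m^{k_m}\le\frac{n!}{n^n}\prod_{m\ge2}\frac1{1-s_m}.
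\end{align*}
This proves \eqref{eq:per}. Part (i) follows on taking $\Lambda_{ik}=\kappa(w_i-a_k)$ and $N=2j^3+1$.

For (ii), write $\kappa=\kappa_1*\kappa_2$, where $\kappa_2$ is $\kappa_1$ convolved with the uniform law on $[-h,h]$. Let $t_m=m\lambda/N$. Quadrature on these $N$ points is exact for trigonometric polynomials of degree less than $N$. Hence $p(m\mid t)=(\lambda/N)\kappa_1(t_m-t)$ is a probability vector, and
\[
\kappa(w-t)=\sum_{m=1}^Np(m\mid t)\,\kappa_2(w-t_m).
\]
Thus both $p_a$ and $f_a^n$ arise by generating labels $z_1,\ldots,z_n$ and then drawing the $w_i$ independently from $\kappa_2(\cdot-t_{z_i})$. For $f_a^n$ the labels are independent with law $\bar p=n^{-1}\sum_kp(\cdot\mid a_k)$. The likelihood ratio of the two label laws is $\per\{p(z_i\mid a_k)\}/\{n!\prod_i\bar p(z_i)\}$. It depends only on the label counts, and it is at most $C$ by \eqref{eq:per}.

Now $R_a(w)$ is the conditional expectation of this ratio given $w$, in the model $f_a^n$. It suffices to show that the conditional laws of the counts at $w$ and at $w-v$ are close in total variation.

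Given $w$, the labels are independent with probabilities $\bar p(m)\kappa_2(w_i-t_m)/f_a(w_i)$. These are bounded away from zero and have two bounded derivatives in $w_i$, uniformly in $a$. By \eqref{eq:taylor}, the mean count vectors at $w$ and $w-v$ differ by $O(rn^{1/4})=o(n^{1/2})$. Their covariance matrices differ by $O(rn^{1/2})=o(n)$.

Discard the last count. The characteristic function of the remaining counts is bounded in modulus by $\exp(-cn|\theta|^2)$ on $[-\pi,\pi]^{N-1}$. Take any sequence of admissible $(a,w,v)$ and a subsequence along which the covariance matrix divided by $n$ converges. The central limit theorem, Fourier inversion and dominated convergence give a local limit theorem for both count vectors, with the same centring and the same nondegenerate Gaussian limit. By Scheff\'e's lemma their total variation distance tends to zero.
\end{proof}

\subsection{Permutation mixtures on the line}
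Let $y$ be orthogonal to $\R1+V$. Choose $u_\sigma,v_\sigma\in V$ such that
\begin{equation}\label{eq:dec}
e_\sigma(\sigma y)=\sigma(y+u_\sigma)+v_\sigma .
\end{equation}
Orthogonality to $\sigma V$ and to $V$ gives
\begin{equation}\label{eq:uv}
u_\sigma=-(\Pi\sigma\Pi)^\T v_\sigma,\qquad v_\sigma=-\Pi\sigma y-\Pi\sigma\Pi u_\sigma .
\end{equation}
For every $a\in\R^n$ we have $\E_\sigma|\Pi\sigma a|^2\le d|a|^2/(n-1)$, and hence $\E_\sigma\|\Pi\sigma\Pi\|_{\rm op}^2\le d^2/(n-1)$. So if $|y|^2=O(n)$ and $\sigma$ is uniform,
\begin{equation}\label{eq:small}
\|\Pi\sigma\Pi\|_{\rm op}=O_p(n^{-1/2}),\qquad|v_\sigma|=O_p(1),\qquad|u_\sigma|=o_p(1).
\end{equation}
Applying $\sigma$ to \eqref{eq:dec} for the permutation $\sigma^{-1}$ gives
\begin{equation}\label{eq:dec2}
e_\sigma(y)=y+u_{\sigma^{-1}}+\sigma v_{\sigma^{-1}} .
\end{equation}

\begin{lemma}\label{lem:line}
(i) Let $\mathcal S\subset V$, and let $\sigma$ and $U\in[-h,h]^n$ be independent and uniform. On the event $v_\sigma\in\mathcal S$, the vector $e_\sigma(\sigma y)+U$ has density at $x$ at most $n^C\sup_{v\in\mathcal S}Q_h(x-v)$, where $C$ depends only on $d$.

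(ii) For all large $n$ and all $1/r\le h\le1$, we have $\int_{|x|^2\le nr}Q_h(x)\,dx\le\exp(n^{0.8})$.
\end{lemma}
\begin{proof}
(i) The density at $x$ is at most $(2h)^{-n}$ times the probability that $|x-v-\sigma(y+u)|_\infty\le h$ for some $(u,v)\in V\times\mathcal S$. For given $(u,v)$, the set of such $\sigma$ is determined by the matrix with entries $1\{|x_i-v_i-y_k-u_k|\le h\}$. This matrix is determined by the signs of $2n^2$ affine functions of at most $2d$ variables, so it takes at most $n^C$ values. Choose one pair $(u,v)$ for each value and use a union bound.

(ii) Only vectors $a$ with $|a|_\infty\le(nr)^{1/2}+1$ matter. Round their coordinates to multiples of $n^{-1/4}$. Up to order, this leaves at most $\exp(Cn^{3/4}r^{3/2})$ vectors $a'$. Then $Q_h(x)$ is at most the sum over $a'$ of $(2h)^{-n}\pr_\sigma(|x-\sigma a'|_\infty\le h+n^{-1/4})$. Each term has integral at most $(1+rn^{-1/4})^n\le\exp(rn^{3/4})$.
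\end{proof}

The last lemma is deterministic. Fix $h$. Let $(G,W)$ be a random vector in $\R^{d+1}$ with finite second moments and $\mathrm{var}(G)$ nonsingular. Assume that $W=W_0+U$, where $U$ is uniform on $[-h,h]$ and independent of $(G,W_0)$. Let $H(b)$ be the differential entropy of $W+G^\T b$. It is finite, because this variable has a bounded density and a finite variance.

\begin{lemma}\label{lem:entropy}
Suppose that $\sum_i(|g_i|^2+x_i^2)=O(n)$ and that the empirical law of the pairs $(g_i,x_i)$ converges to the law of $(G,W)$ uniformly over half-spaces.

(i) If $|v_n-v(b)|=o(n^{1/2})$, then $\liminf n^{-1}\log Q_h(x+v_n)\ge-H(b)$.

(ii) We have $\limsup n^{-1}\log Q_h^*(x)\le-\inf_bH(b)$.

(iii) If $G\Perp W$, then $\limsup\sup_{v\in V,\,|v|\ge n^{1/2}}n^{-1}\log Q_h(x+v)<-H(0)$.
\end{lemma}
\begin{proof}
For a measure $F$ on the line write $F\langle t\rangle=F([t-h,t+h])$. As $Q_h$ ignores constants, we may replace $v(b)$ by the vector with coordinates $g_i^\T b$.

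(i) Averaging over $a$ with independent coordinates of law $F$ shows that $Q_h(x)\ge\prod_i\{F\langle x_i\rangle/(2h)\}$. Take $F$ to be the mixture of the law of $W_0+G^\T b$ and a Cauchy law, with weights $1-\epsilon$ and $\epsilon$. Then $\log F\langle t\rangle$ is continuous outside a countable set and is bounded in absolute value by $C_\epsilon+2\log(1+|t|)$. Weak convergence and the second moment bound give the lower limit $-H(b)+\log(1-\epsilon)$. Let $\epsilon\to0$.

(ii) By the theorem of \citet{Bregman}, a zero-one matrix with positive row sums $n_i$ has permanent at most $\prod_i(n_i!)^{1/n_i}$. Stirling's formula gives $(m!)^{1/m}\le m/\mathrm e+C\log(m+1)$ and $n!\ge(n/\mathrm e)^n$. So for each $\epsilon>0$ and all large $n$, uniformly in $b$,
\[
(2h)^nQ_h\{x+v(b)\}\le\sup_F\prod_i(\epsilon+F\langle x_i+g_i^\T b\rangle),
\]
where $F$ ranges over probability measures. The function $t\mapsto\log(\epsilon+F\langle t\rangle)$ has total variation at most $2/\epsilon$. Uniform convergence over half-spaces therefore gives, uniformly in $b$,
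\[
n^{-1}\log Q_h\{x+v(b)\}\le\sup_F\E\log(\epsilon+F\langle W+G^\T b\rangle)-\log(2h)+o(1).
\]
It is thus enough to bound $\lim\E\log(\epsilon_k+q_k)-\log(2h)$, where $q_k=F_k\langle W+G^\T b_k\rangle$, along arbitrary sequences $\epsilon_k\to0$, $F_k$ and $b_k$ for which the limit exists. We pass to subsequences freely.

Choose a subsequence for which the subspace $\mathcal V=\{z:z^\T b_k\text{ is bounded}\}$ has maximal dimension. Then $|z^\T b_k|\to\infty$ for $z\notin\mathcal V$. We may also assume that, for some $b$, $z^\T b_k\to z^\T b$ for all $z\in\mathcal V$. Let $z_m+\mathcal V$ be the distinct cosets that contain $G$ with positive probability, and let $\Omega_0$ be the event that $G$ lies in none of them. With primes denoting an independent copy,
\begin{align*}
\{\E(q_k1_{\Omega_0})\}^2&\le\sup_t\pr(|W+G^\T b_k-t|\le h,\ \Omega_0)^2\\
&\le\pr\{|W-W'+(G-G')^\T b_k|\le2h,\ \Omega_0\cap\Omega_0'\}\to0,
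\end{align*}
because $G-G'\notin\mathcal V$ almost surely on $\Omega_0\cap\Omega_0'$. We may assume that $q_k\to0$ almost surely on $\Omega_0$.

By a diagonal argument, the translate of $F_k$ by $-z_m^\T(b_k-b)$ converges vaguely to a measure $\nu_m$, for each $m$. These translations diverge from one another, so $\sum_m|\nu_m|\le1$. Define $q=\nu_m\langle W+G^\T b\rangle$ when $G\in z_m+\mathcal V$, and $q=0$ on $\Omega_0$. Then $\limsup q_k\le q$ almost surely. By the reverse Fatou lemma, the limit under study is at most $\E\log\{q/(2h)\}$.

The function $t\mapsto\sum_m\nu_m\langle t\rangle/(2h)$ has integral at most one, and its value at $W+G^\T b$ is at least $q/(2h)$. Gibbs' inequality gives $\E\log\{q/(2h)\}\le-H(b)$, which proves (ii).

(iii) Repeat the argument, now with $|b_k|$ bounded away from zero. Conditionally on $G$, Gibbs' inequality gives $\E\log\{q/(2h)\}\le-H(0)$. Equality requires that $\pr(\Omega_0)=0$ and that $t\mapsto\nu_m\langle t+G^\T b\rangle/(2h)$ is the density of $W$ for almost every $G\in z_m+\mathcal V$. Each $\nu_m$ then has mass one, so there is a single coset. As $\mathrm{var}(G)$ is nonsingular, $\mathcal V=\R^d$ and $b=\lim b_k\ne0$. Distinct translates of a density differ, so $G^\T b$ is almost surely constant. This is a contradiction, and the inequality is strict.
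\end{proof}

\begin{remark}\label{rem:perturb}
If $x$ satisfies the hypothesis of Lemma~\ref{lem:entropy} and $|x'-x|=o(n^{1/2})$, then so does $x'$. Indeed, only $o(n)$ coordinates move by more than a fixed $\epsilon$, and $\pr(|W+G^\T b-t|\le\epsilon)\le\epsilon/h$. Hence the indicators of $x_i+g_i^\T b\le t$ and $x_i'+g_i^\T b\le t$ differ for $o(n)$ indices, uniformly in $b$ and $t$.
\end{remark}

\section{Appendix B}\label{sec:B}
\subsection{Proof of Proposition~\ref{prop:dom}}
We may assume that $y$ is orthogonal to $\R1+V$. The input to the proposal is then given by \eqref{eq:dec}, with $\sigma$ uniform.

\subsubsection{Stage I}
Consider trial $\ell$. There are at most $n^C$ choices of $\hat v$, and $Q^*_h$ is invariant under translation by $V$. By Lemma~\ref{lem:line}(i), $x$ has density at most $n^CQ_h^*(x)$. The permutation $\tau$ is an involution independent of $x$, and $Q_h$ is symmetric. By \eqref{eq:accI}, the accepted output therefore has density at $w$ at most
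\[
n^C\exp(-n^{0.9})\,Q_h(w)1_{|w|^2\le nr}\ \E_\tau\exp\big[\tfrac n2\{\Delta(\tau w)-\Delta(w)\}_+^2\big].
\]

For fixed $w$, the definition of $\Delta(w)$ involves at most $(n+1)^{d_0+1}$ different sums. The effect of $\tau$ is to change the signs of their terms independently with a common probability. Each resulting sum has mean at most $n\Delta(w)$ in absolute value. Hoeffding's inequality gives
\[
\pr_\tau\{\Delta(\tau w)-\Delta(w)\ge t\}\le2(n+1)^{d_0+1}\exp(-nt^2)\qquad(t>0).
\]
So the expectation over $\tau$ is at most $n^C$, and the density is bounded by a symmetric function of $w$. The constants do not depend on $\ell$. Summing over trials and using Lemma~\ref{lem:line}(ii), the total mass of the bound is at most $rn^C\exp(n^{0.8}-n^{0.9})=o(1)$.

\subsubsection{Stage II}
All integrals over $u$, $v$ and $t$ below are over subsets of $V$. For $f\in\mathcal F$ put
\[
\omega_f(w)=f^n(w)\Big/\int_{|t|\le3r}f^n(w-t)\,dt .
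\]
The Lipschitz property of $\log f^n$ gives $\omega_f\le n^C$. When $|v'|\le r$, the normalizing constant in Step 4 is at least $\int_{|t|\le3r}f^n_e(w-t)\,dt$. The coordinates of $U+\xi$ are independent with density $\kappa$. Substitute $u=u_\sigma+u'$ and $v=v_\sigma+v'$, and let $c_V$ be the volume of the unit ball of $V$. Ignoring the checks on $x$, the density of the output given $\sigma$ is at most
\begin{equation}\label{eq:dens}
c_V^{-1}\,\omega_{f_e}(w)\int_{|u-u_\sigma|\le1}\int_{|v-v_\sigma|\le r}\kappa^n\{w-v-\sigma(y+u)\}\,dv\,du .
\end{equation}
We need only consider $w$ that pass Step~\ref{st:5}, and $\sigma$ with $\|\Pi\sigma\Pi\|_{\rm op}\le rn^{-1/2}$. For these, \eqref{eq:uv} gives $|u_\sigma|\le rn^{-1/2}|v_\sigma|$. We divide the permutations into three classes.

\emph{Case 1: $|v_\sigma|\le2r$.} In \eqref{eq:dens} we have $|v|\le3r$ and $|u|\le1+\epsilon_n$, where $\epsilon_n=2r^2n^{-1/2}$. Put $a=y+u$. Since $|e-\sigma a|\le2r+1$, the second derivative of $\log(f_e/f_a)$ is $O(rn^{-1/2})$. By \eqref{eq:taylor} and $S(w)\le n^{1/4}$,
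\[
\omega_{f_e}(w)=\{1+o(1)\}\,\omega_{f_a}(w)
\]
uniformly. Make this replacement and enlarge the domains of integration so that they do not depend on $\sigma$. Averaging over $\sigma$ then bounds the contribution of this class by
\[
\{1+o(1)\}\,c_V^{-1}\int_{|u|\le1+\epsilon_n}\omega_{f_a}(w)\int_{|v|\le3r}R_a(w-v)f_a^n(w-v)\,dv\,du .
\]
By Lemma~\ref{lem:circle}(ii) and the definition of $\omega_{f_a}$, this is at most
\[
\{1+o(1)\}\,c_V^{-1}\int_{|u|\le1+\epsilon_n}\{p_{y+u}(w)+o(1)f_{y+u}^n(w)\}\,du ,
\]
where the $o(1)$ terms do not depend on $w$. This is a symmetric function of $w$ with integral $1+o(1)$.

\emph{Case 2: $2r<|v_\sigma|<n^{1/2}$.} Now $|u|\le r+1$ and $r\le|v|\le2n^{1/2}$. Enlarge the domains in \eqref{eq:dens} to these sets, use $\omega_{f_e}\le n^C$, and average over $\sigma$. The integrand becomes $p_{y+u}(w-v)$, which is at most $CL(w-v)$ by Lemma~\ref{lem:circle}(i). By \eqref{eq:mid}, the contribution is at most $n^C\exp(-r^{3/2})L(w)$. This is symmetric and has integral $o(1)$.

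\emph{Case 3: $|v_\sigma|\ge n^{1/2}$.} Here we use the checks on $x$. By Lemma~\ref{lem:line}(i) and \eqref{eq:far}, on the event that $\sigma$ is in this class and Step~\ref{st:3} is passed, $x$ has density at most
\[
n^C\exp(-n^{0.9})\,Q_h(x)1_{|x|^2\le nr}.
\]
Given $\sigma$ and $x$, the output has density at most
\[
n^C\sup_{|t|\le r+1}\kappa_0^n(w-x-t)\le\exp(Crn^{1/2})\,\kappa_0^n(w-x),
\]
where the supremum is over $t\in\R^n$. The integral over $x$ of the product of these bounds is symmetric in $w$. By Lemma~\ref{lem:line}(ii), its total mass is at most $\exp(Crn^{1/2}+n^{0.8}-n^{0.9})=o(1)$.

Adding the three contributions completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:II}}
Choose $K_0$ so that $\mathrm{var}\{g(X)\mid|g(X)|\le K_0\}$ is nonsingular. Fix a sequence of predictors along which the empirical law of the $g_i$ converges uniformly over half-spaces, and along which the empirical moments of order at most two converge, with and without the restriction $|g_i|\le K_0$. Almost every sequence qualifies. It suffices to prove convergence along an arbitrary sequence of vectors $y$ orthogonal to $\R1+V$ with $|y|^2\le jn$. We may assume that the empirical law of $y$ converges weakly to the law of a variable $W_0$, which has finite variance.

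\subsubsection{The checks in Step~\ref{st:3}}
The first two checks are passed with probability tending to one, by \eqref{eq:small} and $|x|^2=O(n)$. Write $\sigma y+U=\sigma(y+U')$, where $U'$ is uniform on the cube and independent of $\sigma$. The empirical distribution function of $y+U'$ converges uniformly, in probability, to that of $W$, the sum of $W_0$ and an independent uniform variable.

Half-spaces cut out at most $n^C$ subsets of the $n^2$ points $(g_i,y_k+U'_k)$. For each subset, the proportion of the $n$ pairs matched by $\sigma$ that lie in it deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-cn\epsilon^2)$. This is the bounded differences inequality for permutations \citep{Maurey}. The mean is the probability of the half-space under the product of the two empirical laws.

It follows that $\sigma y+U$ satisfies the hypothesis of Lemma~\ref{lem:entropy} in probability, with $G=g(X)$ independent of $W$. So does $x$, by \eqref{eq:small} and Remark~\ref{rem:perturb}. Apply parts (i) and (iii) of that lemma along almost surely convergent subsequences. They show that \eqref{eq:far} holds with probability tending to one.

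\subsubsection{The checks in Step~\ref{st:5}}
Put $a=y+u_\sigma+u'$ and $w^*=\sigma a+U+\xi$, so that $w=w^*+v_\sigma+v'$. Since $u_\sigma=o_p(1)$, the joint law of $\sigma$ and $u_\sigma+u'$ is within $o(1)$ in total variation of the joint law of $\sigma$ and $u'$. For events that involve only $(a,w^*)$, we may therefore suppose that $|a|^2\le2jn$ and that $w^*$ has conditional density $p_a$. By Lemma~\ref{lem:circle}(i), we may also replace $p_a$ by $f_a^n$ when showing that such an event has small probability. We establish two facts in this way.

First, $S(w^*)=O_p(1)$. To see this, let $\chi_m(t)=\exp(2\pi\mathrm imt/\lambda)$. Expanding $\phi$ in a Fourier series and using $\Pi1=0$ gives $S(w)^2\le C\sum_{m\ne0}m^{-2}|\Pi\chi_m(w)|^2$. When the coordinates of $w$ are independent and identically distributed, $\E|\Pi\chi_m(w)|^2\le d$.

Second, with probability tending to one,
\begin{equation}\label{eq:lik}
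L(w^*+t)\le\exp(-c|t|^2)f_a^n(w^*)\quad\text{for all }t\in V\text{ with }r^{3/4}\le|t|\le3n^{1/2}.
\end{equation}
Indeed, $n^{-1}\sum_i\cos(2\pi a_i/\lambda)\ge1-\pi^2/(16j)>1/2$, and the first Fourier coefficient of $\kappa$ is not zero. So $|\int\chi_1f_a|\ge c$. For $f\in\mathcal F$, let $\rho_i$ be the $L_2$ distance between the square roots of $f_a$ and $f(\cdot+t_i)$. The $L_1$ distance between $f_a(\cdot-t_i)$ and $f$ is at most $2\rho_i$. Comparing first Fourier coefficients gives
\[
\rho_i+\rho_k\ge c|\chi_1(t_i)-\chi_1(t_k)|.
\]

Write $t=v(b)$. Since $|t|\le3n^{1/2}$, $|b|$ is bounded by a constant that depends only on $P$. So there is $j_0$ such that, for $j\ge j_0$, we have $|t_i-t_k|\le\lambda/2$ whenever $|g_i|,|g_k|\le K_0$. Squaring the last display and summing over these pairs gives $\sum_i\rho_i^2\ge cn|b|^2$. Hence, for some $c_1>0$, the Hellinger affinity between $f_a^n$ and $f^n(\cdot+t)$ is at most $\exp(-c_1|t|^2)$. By Markov's inequality,
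\[
\pr\{f^n(w^*+t)\ge\exp(-c_1|t|^2)f_a^n(w^*)\}\le\exp(-c_1|t|^2/2).
\]
A union bound over a net of $n^C$ pairs $(f,t)$ proves \eqref{eq:lik}, because $n^C\exp(-c_1r^{3/2}/2)\to0$.

Now let $t=v_\sigma+v'$. Its conditional density is proportional to $f_e^n(w^*+t)$ on the ball of radius $4r$ about $v_\sigma=O_p(1)$. As in Case 1 above, \eqref{eq:taylor} allows us to replace $f_e$ by $f_a$ at the cost of a factor $1+o_p(1)$. The ratio $f_a^n(w^*+t)/f_a^n(w^*)$ is bounded below for $|t|\le n^{-1/2}$. By \eqref{eq:lik}, it is at most $\exp(-cr^{3/2})$ on the part of the ball where $|t|\ge r^{3/4}$. Hence $|t|\le r^{3/4}$ with probability tending to one.

Consequently, with probability tending to one, $|v'|\le r$ and $S(w)\le S(w^*)+|t|\le n^{1/4}$. Also, by \eqref{eq:taylor},
\[
L(w)\ge f_a^n(w^*+t)\ge\exp(-Cr^{3/2})f_a^n(w^*).
\]
For $r\le|v|\le2n^{1/2}$ we have $r/2\le|t-v|\le3n^{1/2}$, so \eqref{eq:lik} gives $L(w-v)\le\exp(-cr^2)f_a^n(w^*)$. These two bounds imply \eqref{eq:mid} for large $n$. \qed

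\subsection{Proof of Proposition~\ref{prop:I}}
Let $\varepsilon_i$ be the errors of the population least squares fit and let $y$ be the vector of sample least squares residuals. Then $|y-\varepsilon|=o_p(n^{1/2})$. By \eqref{eq:small} and \eqref{eq:dec2}, $|e-y|=O_p(1)$. The Vapnik--Chervonenkis theorem and Remark~\ref{rem:perturb} show that $x^0$ satisfies the hypothesis of Lemma~\ref{lem:entropy} in probability, with $G=g(X_1)$ and $W=\varepsilon_1+U_1$.

For each fixed $b$, the grid in Step 1 eventually contains a point within distance $d^{1/2}$ of $v(b)$. Parts (i) and (ii) of that lemma therefore give
\[
\log\{Q^*_h(x)/Q_h(x)\}=o_p(n).
\]
Also $|x|^2\le nr$ with probability tending to one. It remains to bound $\Delta(x)-\Delta(\tau x)$ away from zero.

For $(b_0,b)\in\R^{1+d}$ define
\[
\delta(b_0,b)=\sup_{z,t}\big|\mathrm{cov}\big(1_{X_1\le z},\,1_{b_0W+G^\T b\le t}\big)\big|.
\]
Apply the uniform law of large numbers for Vapnik--Chervonenkis classes to the independent pairs of observations and their swap indicators, and use Remark~\ref{rem:perturb}. Uniformly in $b$,
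\[
\Delta\{x^0+v(b)\}=\delta(1,b)+o_p(1),\qquad\Delta[\tau\{x^0+v(b)\}]=(1-2/\ell)\,\delta(1,b)+o_p(1).
\]
So it suffices to show that $\inf_b\delta(1,b)>0$.

The function $\delta$ is unchanged by positive scaling. It is lower semicontinuous, since the supremum may be restricted to values of $t$ that are not atoms of $b_0W+G^\T b$. By compactness it suffices to show that it has no zero on the unit sphere. If $b_0=0$, then $G^\T b$ is a nonconstant function of $X_1$ and is not independent of $X_1$. If $b_0\ne0$ and $\delta(b_0,b)=0$, then $X_1\Perp\varepsilon_1+G^\T b/b_0+U_1$. The characteristic function of $U_1$ has only isolated zeros, so $X_1\Perp\varepsilon_1+G^\T b/b_0$. This is $H_0$, which is false. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Part (a) follows from Lemma~\ref{lem:exact}, since $j_n$ depends only on the design and every term of \eqref{eq:K} has a density.

Assume Condition~\ref{c:1}. By Propositions~\ref{prop:dom} and~\ref{prop:II}, almost surely $j_n\to\infty$ and $j_n$ eventually satisfies \eqref{eq:jn}. As $|\mathbf Y|^2=O_p(n)$, we obtain $\gamma\to1$ and $\E_\sigma m_\sigma(\sigma\mathbf Y)\to1$ in probability.

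Under $H_0$, exchangeability of the errors shows that $\E_\sigma m_\sigma(\mathbf Y)$ and $\E_\sigma m_\sigma(\sigma\mathbf Y)$ have the same expectation. The same is true with $m^{\rm I}_\sigma$ in place of $m_\sigma$, and in that case the expectation tends to zero by Proposition~\ref{prop:dom}; Stage I does not depend on $j$. By \eqref{eq:keep}, with probability tending to one, $\tilde e$ is the output of Stage II run on $\mathbf Y$. Using \eqref{eq:small} and \eqref{eq:dec2}, we then have
\begin{equation}\label{eq:rep}
\tilde e=\eta+\zeta+t\pmod\lambda,\qquad t=-\bar\eta1+\sigma u+v(n^{-1/2}b_n),
\end{equation}
where $u\in V$, $|u|=O_p(1)$ and $|b_n|=O_p(r)$. Given the design, $\eta$, $\sigma$ and $\zeta=U+\xi$ are independent, and the $\zeta_i$ are independent with density $\kappa$. Since $j_n\to\infty$, the length $\lambda$ diverges and $\zeta_1\to0$ in probability. As $|t|=O_p(r)$, part (b) follows.

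If $H_0$ is false, Proposition~\ref{prop:I} and \eqref{eq:keep} show that, with probability tending to one, $\tilde e$ is the output of Stage I. They also show that the index $\hat\ell$ of the selected trial diverges in probability. In that case $\tilde e_{\tau(i)}=e_i+\hat v_i+U_i$ with $|U_i|\le1/\hat\ell$, and $e$ is within distance $O_p(1)$ of the least squares residual vector. By Hoeffding's inequality, with probability tending to one, every trial $\ell\le r$ moves at most $n/\ell+n^{3/4}$ indices. This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:local}}
Let $s$ be any smooth score, and put $Z_n(t)=n^{-1/2}\sum_is(X_i,t)$. This process vanishes outside a fixed interval, and $\E\int Z_n'(t)^2dt=O(1)$. It is therefore tight in the supremum norm. With $P_\eta$ denoting the law of $\eta$,
\begin{equation}\label{eq:Z}
\int Z_n\,d(\nu_n-P_\eta)=o_p(1)
\end{equation}
for all random probability measures $\nu_n$ that converge weakly to $P_\eta$ in probability.

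Let $\eta_i^*$ be $\eta_i+\zeta_i$ reduced to $[-\lambda/2,\lambda/2)$. Given the design, the sum $n^{-1/2}\sum_i\{s(X_i,\eta_i^*)-s(X_i,\eta_i)\}$ has variance $o_p(1)$, because $s$ is bounded and Lipschitz in its second argument. Its conditional mean is $o_p(1)$ by \eqref{eq:Z}.

For large $\lambda$, $s(x,\cdot)$ is a smooth function on the circle. So \eqref{eq:rep} and Taylor's theorem give
\[
n^{-1/2}\sum_i\{s(X_i,\tilde e_i)-s(X_i,\eta_i)\}=n^{-1/2}t^\T a+o_p(1),\qquad a_i=s'(X_i,\eta_i^*).
\]
Here $n^{-1}\sum_i\{a_i-s'(X_i,\eta_i)\}^2=o_p(1)$ and $\E\{s'(X,\eta)\}=0$. Hence the term $-\bar\eta1$ of $t$ contributes $o_p(1)$. The term $\sigma u$ contributes at most $n^{-1/2}|u||\Pi\sigma^{-1}a|=o_p(1)$, since $\sigma$ is independent of $a$ given the design. Therefore
\begin{equation}\label{eq:exp}
n^{-1/2}\sum_i\{s(X_i,\tilde e_i)-s(X_i,\eta_i)\}=b_n^\T\big[\E\{g(X)s'(X,\eta)\}+o_p(1)\big]+o_p(1).
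\end{equation}
The theorem follows once we show that $b_n=O_p(1)$.

Choose a bounded function $g^\circ:\R^{d_0}\to\R^d$ with $\E\{g^\circ(X)\}=0$ and $\E\{g^\circ(X)g(X)^\T\}$ nonsingular. A centred truncation of $g$ will do. Choose a smooth compactly supported $\phi$ with $\E\{\phi'(\eta)\}\ne0$. One exists because a probability measure on the line cannot have zero distributional derivative. Apply \eqref{eq:exp} to the coordinates of $g^\circ(x)\phi(t)$.

By Theorem~\ref{thm:main}(a), given the design and the unordered values of $\tilde e$, all orderings are equally likely. Under this conditioning, $n^{-1/2}\sum_ig^\circ(X_i)\phi(\tilde e_i)$ has mean $O_p(1)$ and bounded variance. So the left side of \eqref{eq:exp} is $O_p(1)$. The matrix multiplying $b_n$ has a nonsingular limit, and hence $b_n=O_p(1)$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Part (a) follows from Theorem~\ref{thm:main}(a) by conditioning on the design.

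For (b), put $Z=\{Y,g(X)^\T\}^\T$. Its covariance matrix is nonsingular, since otherwise $H_0$ would hold with $\eta=0$. The standardized residuals of any linear fit therefore have the form $a_n^\T(Z_i-\bar Z)$, with $|a_n|$ eventually bounded away from zero and infinity. By Theorem~\ref{thm:main}(c), every subsequence has a further subsequence along which the following holds almost surely. The empirical laws that define $T_n(\tilde e)$ are tight, and each limit point is the law of $\{X,a^\T(Z-\E Z)\}$ for some $a\ne0$.

None of these limits is a product law, because $H_0$ is false and $\mathrm{var}\{g(X)\}$ is nonsingular. So $T_n(\tilde e)$ is bounded away from zero in probability. By \eqref{eq:permmean} and Markov's inequality, the $p$-value tends to zero.

For (c), work first under $P$. The permutation mean of $n^{-1/2}T(\sigma\tilde e)$ is the integral of $Z_n$ against the empirical law of $\tilde e$. It is $o_p(1)$, by \eqref{eq:Z}, Theorem~\ref{thm:main}(b) and $\int Z_n\,dP_\eta=0$. The permutation variance tends to $\|s\|^2$ and the summands are bounded. By the combinatorial central limit theorem \citep{Hoeffding}, the critical value of $n^{-1/2}T$ tends in probability to $\|s\|\Phi^{-1}(1-\alpha)$.

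By Theorem~\ref{thm:local}, the log-likelihood ratio of the sample under $P_n$ and $P$ is $n^{-1/2}T(\tilde e)-\|s\|^2/2+o_p(1)$. Contiguity and Le Cam's third lemma give both assertions. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}
We may assume that $I(\beta)>0$. Let $0<t<I(\beta)$ and put $\varepsilon=Y-\mu-g(X)^\T\beta$. Choose a finite partition of $\R^{d_0}$, and a finite partition of $\R$ into intervals whose endpoints are not atoms of $\varepsilon$, such that the discretized pair $(X,\varepsilon)$ has mutual information greater than $t$. Let $\mathcal E_n$ be the event that the corresponding contingency table of the pairs $(X_i,\hat e_i)$ has empirical mutual information $\hat I>t$. Under $P$ its probability tends to one.

Under any law in $H_0$, exchangeability makes the table multivariate hypergeometric given its margins. By Stirling's formula each table has conditional probability at most $n^C\exp(-n\hat I)$, where $C$ now depends on the partitions. There are at most $n^C$ tables. So $\mathcal E_n$ has probability at most $n^C\exp(-nt)$.

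Fix $b$. Let $P_b$ be the law in $H_0$ under which $X$ and $Y-g(X)^\T b$ are independent and have the same marginal laws as under $P$. The Kullback--Leibler divergence of $P$ from $P_b$ is $I(b)$. The data processing inequality, applied to the indicator of $\mathcal E_n$, gives
\[
nI(b)\ge\{1-o(1)\}(nt-C\log n)-\log2 .
\]
Hence $I(b)\ge t$. Let $t$ increase to $I(\beta)$. \qed

\begin{thebibliography}{99}
\bibitem[Barber and Janson(2022)]{BJ} Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50.
\bibitem[Berrett and Samworth(2019)]{BS} Berrett, T. B. and Samworth, R. J. (2019). Nonparametric independence testing via mutual information. \emph{Biometrika} 106.
\bibitem[Bhaduri et al.(2025)]{Bhaduri} Bhaduri, R., Bhattacharyya, A., Barber, R. F. and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.
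\bibitem[Bregman(1973)]{Bregman} Bregman, L. M. (1973). Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14.
\bibitem[D'Haultf{\oe}uille and Tuvaandorj(2024)]{DT} D'Haultf{\oe}uille, X. and Tuvaandorj, P. (2024). A robust permutation test for subvector inference in linear regressions. \emph{Quant. Econ.} 15.
\bibitem[Durbin(1961)]{Durbin} Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika} 48.
\bibitem[Gretton et al.(2008)]{Gretton} Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Sch\"olkopf, B. and Smola, A. (2008). A kernel statistical test of independence. \emph{Adv. Neural Inf. Process. Syst.} 20.
\bibitem[Guan(2024)]{Guan} Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Ann. Statist.} 52.
\bibitem[Han and Niles-Weed(2024)]{HNW} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.
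\bibitem[Hilbert et al.(2025)]{HMZ} Hilbert, T., MacEachern, S. and Zhang, Y. (2025). Robust distribution-free tests for the linear model. arXiv:2501.00583.
\bibitem[Hoeffding(1951)]{Hoeffding} Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22.
\bibitem[Johnson(2007)]{Johnson} Johnson, V. E. (2007). Bayesian model assessment using pivotal quantities. \emph{Bayesian Anal.} 2.
\bibitem[Lei and Bickel(2021)]{LB} Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.
\bibitem[Li et al.(2026)]{LZZ} Li, Z., Zhou, H. and Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.
\bibitem[Maurey(1979)]{Maurey} Maurey, B. (1979). Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288.
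\bibitem[Mooij et al.(2009)]{Mooij} Mooij, J., Janzing, D., Peters, J. and Sch\"olkopf, B. (2009). Regression by dependence minimization and its application to causal inference in additive noise models. \emph{Proc. 26th Int. Conf. Mach. Learn.}
\bibitem[Pouliot(2026)]{Pouliot} Pouliot, G. A. (2026). An exact $t$-test.
\bibitem[Sejdinovic et al.(2013)]{Sejdinovic} Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41.
\bibitem[Sen and Sen(2014)]{SenSen} Sen, A. and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. \emph{Biometrika} 101, 927--942. arXiv:1302.5831.
\bibitem[Sinkhorn(1964)]{Sinkhorn} Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35.
\bibitem[Theil(1965)]{Theil} Theil, H. (1965). The analysis of disturbances in regression analysis. \emph{J. Amer. Statist. Assoc.} 60.
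\bibitem[Toulis(2019)]{Toulis} Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.
\bibitem[Wen et al.(2025)]{WWW} Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. \emph{Ann. Statist.} 53.
\bibitem[Xu and He(2021)]{XuHe} Xu, K. and He, D. (2021). Omnibus model checks of linear assumptions through distance covariance. \emph{Statist. Sinica} 31, 1055--1079.
\end{thebibliography}
\end{document}
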